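# Eigenvalue Spacings and Influential Observations in Kernel PCA

Claude

*Autonomous unpublished manuscript*

### Abstract

The influence of an observation on a kernel principal component is controlled by the spacing between eigenvalues, and bounds based on the influence function are void when population eigenvalues coincide. This paper shows that sampling itself separates the eigenvalues. Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of the centered kernel matrix of $n$ i.i.d. observations, and let $\lambda_k>0$ be the $k$th population eigenvalue. If the ridge leverages at level $\lambda_k$ are at most $N$, then
$$\mathbb P(\mu_k-\mu_{k+1}\le t\lambda_k)\le C(t+\kappa)\sqrt{N/n}\,\log^7 n ,$$
where $\kappa\le N$ is a fourth moment constant. No density, independence between features or population gap is assumed. Up to logarithms, it follows that the largest effect of one point of leverage at most $N$ has expectation at most $\sqrt{N^3/n}$, and that the average effect of deleting an observation has expectation at most $\kappa\sqrt{N/n}$. For the least favourable distribution and component, the scale of the spacing, the first rate, and the second rate for bounded $\kappa$ are optimal up to logarithms.

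**Keywords:** kernel methods, influence function, eigenvalue spacing, random matrices, robust statistics.

## 1 Introduction

Kernel PCA (Schölkopf et al., 1998) computes principal components in a feature space from the eigenvectors of a centered kernel matrix. It applies to vectors, strings and any other objects for which a kernel is available. This generality leaves little structure for the theory to use. The coordinates of a feature vector are strongly dependent, and their joint distribution usually has no density.

Debruyne et al. (2008) studied how much one observation can change a kernel principal component. Extending work of Critchley (1985), they obtained the influence function of the $k$th eigenfunction $e_k$. With $Z(z)$ the centered feature vector of a point $z$, it equals
$$IF(z;e_k,P)=\langle e_k,Z(z)\rangle\sum_{j\ne k}\frac{\langle e_j,Z(z)\rangle}{\lambda_k-\lambda_j}\,e_j .\tag{1}$$
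Large influence therefore has two sources: a long feature vector and a small spacing between eigenvalues. A bounded kernel removes the first but not the second, and the spacing is zero for many symmetric distributions. In a data set, however, it is the sample spacing that matters. The question addressed here is how small that spacing can be, and hence how influential observations can be, when nothing is assumed about the population spacing.

For a fixed distribution, the limit theory of Dauxois et al. (1982) describes how a multiple eigenvalue splits. Caponnetto and Rakhlin (2006) showed that empirical risk minimizers over a Donsker class are asymptotically insensitive to $o(\sqrt n)$ changes of the sample, even when the population minimizer is not unique. Neither gives the dependence on the dimension. Finite sample spacing bounds are known for Wigner matrices (Nguyen et al., 2017) and for Gaussian perturbations of a fixed matrix (Aizenman et al., 2017). The closest result is that of Christoffersen et al. (2025), for well conditioned linear images of a matrix with i.i.d. entries and proportional dimensions. These arguments use independent entries, as does the study of the resampling sensitivity of PCA by Wang (2023). Recent local laws allow dependent coordinates (Fan et al., 2026; Ma and Misiakiewicz, 2026), but they require concentration of quadratic forms and concern intervals holding many eigenvalues.

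Three results are proved below. They involve the distribution only through a leverage bound $N$, which acts as the dimension, and a fourth moment constant $\kappa\le N$. They are informative when $\kappa^2N$ is smaller than $n$ by a power of $\log n$, and logarithms are omitted in this summary.

- Sample eigenvalues do not crowd. With high probability, every interval near $n\lambda_k$ of length $\lambda_k\sqrt{n/N}$ contains only logarithmically many of them (Section 4).
- Consecutive sample eigenvalues are separated on the same scale. The probability that $\mu_k-\mu_{k+1}\le t\lambda_k$ is at most of order $(t+\kappa)\sqrt{N/n}$ (Section 5). This is the main result. To our knowledge it is the first spacing bound at the optimal scale that needs neither independent coordinates nor a density.
- The spacing can be removed from the influence bounds. The expected worst effect of one point of leverage at most $N$ is at most of order $\sqrt{N^3/n}$, and the expected average effect of an observation is at most of order $\kappa\sqrt{N/n}$ (Section 6).

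The proofs rest on one principle, developed in Section 3. If eigenvalues were too close, a simple statistic would distinguish an observation in the sample from a fresh one, and uniform convergence rules this out. Section 7 gives lower bounds and treats some standard kernels.

## 2 Kernel PCA

Let $K$ be a kernel on $\mathcal X$ with a measurable feature map $\Phi$ into a separable real Hilbert space $\mathcal H$. By enlarging $\mathcal H$ we may take it to be infinite dimensional. Let $X,X_1,\dots,X_n$ be independent with distribution $P$, where $n\ge2$ and $\mathbb E K(X,X)<\infty$. Put
$$Z(x)=\Phi(x)-\mathbb E\Phi(X),\qquad Z_i=Z(X_i),\qquad \Sigma=\mathbb E\,Z_1\otimes Z_1 .$$
The eigenvalues of $\Sigma$ are $\lambda_1\ge\lambda_2\ge\dots$. Kernel PCA diagonalizes the scatter operator
$$S=\sum_{i=1}^n(Z_i-\bar Z)\otimes(Z_i-\bar Z).$$
Write $\mu_1\ge\mu_2\ge\dots$ for its eigenvalues and $v_1,v_2,\dots$ for a corresponding orthonormal basis. The nonzero $\mu_j$ are the nonzero eigenvalues of the mean centered kernel matrix.

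**Definition 1** *Fix $k$ with $\lambda_k>0$ and let $B=\Sigma+\lambda_kI$. The leverage of $z\in\mathcal X$ is $\langle Z(z),B^{-1}Z(z)\rangle$. For $N\ge\kappa\ge1$, the distribution $P$ is $(N,\kappa)$-regular at $k$ if the leverage of $X$ is almost surely at most $N$ and*
$$\mathbb E\langle f,Z(X)\rangle^4\le\kappa\langle f,Bf\rangle^2\qquad\text{for all }f\in\mathcal H .$$

The number $N$ is the maximal ridge leverage familiar from kernel approximation (Bach, 2013). The second condition is no further restriction, because by Cauchy–Schwarz it always holds with $\kappa=N$. If $K(x,x)\le M^2$ for all $x$, every distribution is regular with $N=\kappa=4M^2/\lambda_k$. Regularity at $k$ implies regularity at $k-1$ with the same constants.

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line, and
$$L=\log n,\qquad \eta=\sqrt{NL/n}.$$
In Section 3, and in the proofs in Sections 4–6, we assume that $P$ is $(N,\kappa)$-regular at $k$, rescale so that $\lambda_k=1$, and suppose that
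$$\kappa\eta L^3\le c_0\tag{2}$$
for a small absolute constant $c_0$. This forces $n$ to be large and $\eta$ to be small. In particular $1/n\le N/n\le\eta^2$.

## 3 Replacing one observation

### 3.1 An exchangeable pair

Let $X_n'$ be an independent copy of $X_n$ and $Z_n'=Z(X_n')$. Denote the mean and the scatter operator of $Z_1,\dots,Z_{n-1}$ by $\bar Z_0$ and $S_0$. With $\beta^2=(n-1)/n$, put
$$y=\beta(Z_n-\bar Z_0),\qquad y'=\beta(Z_n'-\bar Z_0).$$
Then $S=S_0+y\otimes y$, and replacing $X_n$ by $X_n'$ gives $S'=S_0+y'\otimes y'$. Since also $y=\beta^{-1}(Z_n-\bar Z)$, symmetry of the sample yields
$$\mathbb E[y\otimes y\mid S]=S/(n-1).\tag{3}$$

Write $\mathbb E_0$ for integration over $(X_n,X_n')$ only, and $\mathbb E'$ for integration over $X_n'$ only. Let $\Gamma=\mathbb E_0\,y\otimes y$ and $S_t=S_0+t\,y\otimes y$. Call a positive finite rank operator $T$ *typical* if
$$-B/100\preceq T/n-\Sigma\preceq B/100 .\tag{4}$$
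In that case $T+nI\succeq0.99\,nB$, and the $k$th eigenvalue of $T$ lies in $[0.98n,1.02n]$.

**Lemma 1** *There is an event $\mathcal G$, determined by $X_1,\dots,X_{n-1}$ and of probability at least $1-n^{-20}$, on which the following holds for all $t\in[0,1]$ and $f\in\mathcal H$. The operator $S_t$ is typical, and*
$$\Gamma\preceq2B,\qquad \pm(\Gamma-S_t/n)\preceq C\eta B,\qquad \mathbb E_0\langle f,y\rangle^4\le C\kappa\langle f,Bf\rangle^2 .$$

**Proof**

Put $W_i=B^{-1/2}Z_i$. Then $\|W_i\|^2\le N$, and $\mathbb E\,W_i\otimes W_i=\Sigma B^{-1}$ has norm in $[1/2,1]$ and trace at most $N$.

We use the following Bernstein inequality (Tropp, 2015, Theorem 7.7.1). If $Y_i$ are independent centered symmetric matrices with $\|Y_i\|\le b$ and $\sum\mathbb EY_i^2\preceq V$, then for $s\ge\|V\|^{1/2}+b/3$,
$$\mathbb P\Big(\Big\|\sum Y_i\Big\|\ge s\Big)\le\frac{8\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{s^2/2}{\|V\|+bs/3}\Big).$$
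It applies in $\mathcal H$ by compressing to the leading eigenspaces of $\Sigma$ and passing to the limit. Take $b=N$ and $V=nN\Sigma B^{-1}$, with $Y_i=W_i\otimes W_i-\Sigma B^{-1}$ or $Y_i=\varepsilon_iW_i\otimes W_i$, where the $\varepsilon_i$ are independent random signs. Also apply the bounded differences inequality to $\|\bar W\|$, whose mean is at most $\sqrt{N/n}$. We obtain
$$\Big\|\frac1n\sum W_i\otimes W_i-\Sigma B^{-1}\Big\|+\|\bar W\|\le C\eta\tag{5}$$
with probability at least $1-n^{-30}$, and
$$\mathbb E\Big\|\frac1n\sum\varepsilon_iW_i\otimes W_i\Big\|\le C\eta .\tag{6}$$
Let $\mathcal G$ be the event (5) for the first $n-1$ observations. The claims follow from $\langle y,B^{-1}y\rangle\le4N\le4n\eta^2$ and $\Gamma=\beta^2(\Sigma+\bar Z_0\otimes\bar Z_0)$. □

### 3.2 Quadratic forms

Let $\mathcal Q(\Lambda)$ be the set of sums $Q=Q_1+Q_2$ of self-adjoint operators with
$$\|B^{1/2}Q_1B^{1/2}\|_1\le\Lambda,\qquad\|B^{1/2}Q_2B^{1/2}\|\le\eta\Lambda/N ,$$
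where $\|\cdot\|_1$ is the trace norm. The part $Q_2$ contributes at most $4\eta\Lambda$ to $\langle y,Qy\rangle$ or $\langle y',Qy'\rangle$.

Suppose that $Q\in\mathcal Q(\Lambda)$ does not depend on $X_n'$. Diagonalizing $B^{1/2}Q_1B^{1/2}$ and using Lemma 1 and Minkowski's inequality gives, on $\mathcal G$,
$$\mathbb E'|\langle y',Qy'\rangle|\le C\Lambda,\qquad\mathbb E'\langle y',Qy'\rangle^2\le C\kappa\Lambda^2 .\tag{7}$$
The same holds for $y$ when $Q$ does not depend on $X_n$.

For a center $\omega\in[n/2,2n]$ and a width $a>0$, define
$$w(\mu)=\frac1{a+|\mu-\omega|},\qquad\Lambda(T)=\eta+\operatorname{tr}\big(w(T)-4/n\big)_+ .$$
Only eigenvalues within $n/4$ of $\omega$ contribute to the trace.

**Lemma 2** *If $T$ is typical and $f$ is a real function with $|f|\le w$, then $f(T)\in\mathcal Q(C\Lambda(T))$. If $S$ is typical, then $\operatorname{tr}(w(S)S)\le Cn\Lambda(S)$.*

**Proof**

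Split $f$ according to whether $w\ge8/n$. Where this holds, $w\le2(w-4/n)_+$ and $\mu\le3n$, so the corresponding unit eigenvectors satisfy $\langle v,Bv\rangle\le5$. This part gives $Q_1$.

Elsewhere $w(\mu)\le C/(n+\mu)$. Moreover $(T+nI)^{-1}\preceq 2B^{-1}/n$ and $1/n\le\eta\Lambda(T)/N$. This part gives $Q_2$.

The same split bounds $\operatorname{tr}(w(S)S)$ by $Cn\Lambda(S)+C\operatorname{tr}(B^{-1}S)/n$, and the last term is at most $CN\le Cn\eta$. □

### 3.3 Old and new observations

The next lemma says that two quadratic forms cannot distinguish $y$ from $y'$, even when they are chosen after seeing $S$.

**Lemma 3** *Let $F:\mathbb R^2\times\mathbb R^2\to[-4,4]$ be Lipschitz with $F(V,V')=-F(V',V)$, and let $\Lambda>0$ be a constant. Let $\chi\in[0,1]$ and the operators $Q^{(1)},Q^{(2)}$ be functions of $S$, with $Q^{(1)},Q^{(2)}\in\mathcal Q(\Lambda)$ whenever $\chi>0$. Put $V(x)=(\langle x,Q^{(1)}x\rangle,\langle x,Q^{(2)}x\rangle)$. Then*
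$$\big|\mathbb E\,\chi F(V(y),V(y'))\big|\le C\eta\big(1+\Lambda\operatorname{Lip}(F)\big)\mathbb E\chi+Cn^{-20}.$$

**Proof**

Take an independent sample $X_1',\dots,X_n'$, and define $y_i,y_i'$ like $y,y'$ with observation $i$ left out. By symmetry the expectation equals that of $\chi\, n^{-1}\sum_iF(V(y_i),V(y_i'))$. We bound this average uniformly over $\mathcal Q(\Lambda)$.

Dropping the parts $Q_2$ changes it by at most $C\eta\Lambda\operatorname{Lip}(F)$. Suppose that (5) holds for both samples. Then $\|B^{-1/2}(y_i-Z_i)\|\le C\eta$ for all $i$. With $\tilde Q=B^{1/2}Q_1B^{1/2}$, it follows that
$$\frac1n\sum_i|\langle y_i,Q_1y_i\rangle-\langle Z_i,Q_1Z_i\rangle|\le C\eta\Big(\frac1n\sum_i\|\tilde QW_i\|^2\Big)^{1/2}+C\eta^2\Lambda\le C\eta\Lambda .$$
The same holds for $y_i'$ and $Z_i'$.

It remains to bound
$$\sup\Big|\frac1n\sum_iF(V(Z_i),V(Z_i'))\Big|$$
over pairs of operators with $\|\tilde Q\|_1\le\Lambda$. By antisymmetry, inserting random signs does not change its distribution. The vector contraction inequality (Maurer, 2016) states that, for families of vectors $(x_i)$,
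$$\mathbb E\sup\sum_i\varepsilon_iF(x_i)\le\sqrt2\operatorname{Lip}(F)\,\mathbb E\sup\sum_{i,j}\varepsilon_{ij}x_{ij}.$$
The absolute value costs a factor 2, since the zero operators are allowed. By (6), the supremum therefore has mean at most $C\eta\Lambda\operatorname{Lip}(F)$. By bounded differences, it exceeds its mean by more than $C\sqrt{L/n}\le C\eta$ with probability at most $n^{-20}$. □

The link between generalization and the effect of replacing one observation comes from learning theory (Bousquet and Elisseeff, 2002; Mukherjee et al., 2006). The exponential weight used next is in the spirit of the exchangeable pair method of Chatterjee (2007).

## 4 Counting eigenvalues

The first theorem is a high probability estimate of the type introduced by Wegner (1981).

**Theorem 1** *Let $P$ be $(N,\kappa)$-regular at $k$ and assume (2). With probability at least $1-n^{-12}$, every interval $J\subset[n\lambda_k/2,\,2n\lambda_k]$ contains at most*
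$$CL\,\big(1+\eta|J|/\lambda_k\big)$$
*eigenvalues of $S$.*

**Proof**

Put $A=C_1\eta L$ and $\tau=c_1A$. We choose $c_1$ small, then $C_1$ large, and finally $c_0$ small. Constants denoted $C$ in this proof do not depend on these choices.

Let $\mathcal N(\omega,a)$ be the number of eigenvalues of $S$ within distance $a$ of $\omega$. Call $a$ a scale if $a=2^j/\eta\le n/8$ for an integer $j\ge0$. We show that, with the stated probability, $\mathcal N(\omega,a)\le Aa$ for all scales $a$ and all integers $\omega\in[n/2,2n]$. Covering $J$ by intervals of the smallest scale then gives the theorem.

*Step 1: a weight that detects crowding.* Fix $\omega$ and $a$, and define
$$\rho(T)=\operatorname{tr}f(T),\qquad f(\mu)=a^{-1}\min\{1,(2-|\mu-\omega|/a)_+\}.$$
Suppose that $S$ is typical and that $a$ is the largest scale with $\mathcal N(\omega,a)>Aa$. Then $\rho(S)>A$.

By (4), $\mu_j\ge n/4$ implies $\lambda_j\ge1/5$. There are at most $6N\le An/8$ such $j$, because the mean leverage $\sum_j\lambda_j/(\lambda_j+1)$ is at most $N$. Together with the maximality of $a$, this gives $\mathcal N(\omega,r)\le2A\max(r,a)$ for all $r\le n/4$. Summing over dyadic distances, $\Lambda(S)\le C_2AL$ for an absolute constant $C_2\ge1$. Hence $\chi(S)=1$, where
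$$\chi(T)=e^{-40L\,D(T)},\qquad D(T)=\Big(1-\frac{\rho(T)}A\Big)_++\Big(\frac{\Lambda(T)}{C_2AL}-1\Big)_+ .$$
There are at most $n^2$ pairs $(\omega,a)$, so it suffices to prove $\mathbb E\chi(S)\le n^{-18}$. Note that $\chi(T)\le n^{-20}$ when $D(T)>1/2$.

*Step 2: the effect of adding $y$.* With $\xi=\omega+ia$, let
$$m_t=\langle y,(S_t-\xi)^{-1}y\rangle,\qquad m_t'=\langle y',(S_t-\xi)^{-1}y'\rangle .$$
Both have nonnegative imaginary part. Since $dm_t/dt=-m_t^2$, we have $m_t=m_0/(1+tm_0)$ and
$$\theta:=\int_0^1\operatorname{Im}m_t\,dt=\arg(1+m_0)\in[0,\pi).$$

The eigenvalues $\mu_j(t)$ of $S_t$ can be labelled analytically, with derivatives $s_j(t)=\langle v_j(t),y\rangle^2$. Moreover
$$\operatorname{Im}m_t=a\sum_j\frac{s_j(t)}{|\mu_j(t)-\xi|^2}.$$
The functions $f$ and $(w-4/n)_+$ have slope at most $C/|\mu-\xi|^2$. Thus $\rho$ and $\Lambda$ change by at most $C\theta/a$ between $S_0$ and $S$. As $aA\ge C_1L$, for large $C_1$ we get
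$$|\chi(S)-\chi(S_0)|\le C\chi(S_0)\theta/C_1,\qquad\chi(S)\le2\chi(S_0).\tag{8}$$

Define $\psi(m)=-\arg(m+i\tau)$ on the closed upper half plane and extend it by $\psi(\bar m)=\psi(m)$. This function is $1/\tau$-Lipschitz and takes values in $[-\pi,0]$. We have
$$\frac d{dt}\psi(m_t)=\operatorname{Im}\frac{m_t^2}{m_t+i\tau}=\operatorname{Im}\Big(m_t-i\tau-\frac{\tau^2}{m_t+i\tau}\Big)\ge\operatorname{Im}m_t-\tau ,$$
and therefore
$$\psi(m_1)\ge\psi(m_0)+\theta-\tau .\tag{9}$$

The fresh observation is affected much less. Indeed $|dm_t'/dt|=|\langle y',(S_t-\xi)^{-1}y\rangle|^2$, and on $\mathcal G$ we have $\Gamma\preceq C(I+S_t/n)$. Hence
$$\mathbb E'\Big|\frac{dm_t'}{dt}\Big|\le C\sum_j\frac{(1+\mu_j(t)/n)s_j(t)}{|\mu_j(t)-\xi|^2}\le\frac{C\operatorname{Im}m_t}a+\frac{CN}{n^2}.$$
The last term accounts for the eigenvalues above $4n$, whose contribution is at most $Cn^{-1}\langle y,(S_t+nI)^{-1}y\rangle$. Taking $C_1\ge1/c_1$ ensures $\tau\ge\eta$, and then
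$$\mathbb E'|\psi(m_1')-\psi(m_0')|\le\frac{C\theta}{c_1C_1}+C\tau .\tag{10}$$

*Step 3: a lower bound.* Let $\Psi=\psi(m_1)-\psi(m_1')$. Given $X_1,\dots,X_{n-1}$, the variables $m_0$ and $m_0'$ have the same distribution. For large $C_1$, (8)–(10) thus imply that on $\mathcal G$
$$\mathbb E_0[\chi(S)\Psi]\ge\chi(S_0)\big(\tfrac12\mathbb E_0\theta-C\tau\big).$$

Now
$$\theta\ge\frac{\operatorname{Im}m_0}{1+|m_0|}\ge\operatorname{Im}m_0-|m_0|^2 .$$
An eigenvector $v$ of $S_0$ with eigenvalue within $2a$ of $\omega$ has $\langle v,\Gamma v\rangle\ge1/5$ by Lemma 1. Hence $\mathbb E_0\operatorname{Im}m_0\ge\rho(S_0)/25$. Lemma 2 and (7) give $\mathbb E_0|m_0|^2\le C\kappa\Lambda(S_0)^2$. If $D(S_0)\le1/2$, it follows from (2) that
$$\mathbb E_0\theta\ge A/50-C\kappa A^2L^2\ge A/100 .$$
The events $\mathcal G^c$ and $\{D(S_0)>1/2\}$ contribute $O(n^{-20})$. With $c_1$ small and using (8), we conclude that
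$$\mathbb E[\chi(S)\Psi]\ge\frac A{800}\,\mathbb E\chi(S)-Cn^{-20}.$$

*Step 4: an upper bound.* Apply Lemma 3 to the real and imaginary parts of $(S-\xi)^{-1}$, with $F(V,V')=\psi(V)-\psi(V')$. As weight take $\chi(S)$ times the indicator that $S$ is typical and $D(S)\le1/2$. Inserting the indicator changes expectations by $O(n^{-20})$, and by Lemma 2 we may take $\Lambda=CAL$. This gives
$$\mathbb E[\chi(S)\Psi]\le\frac{C\eta L}{c_1}\,\mathbb E\chi(S)+Cn^{-20}\le\frac A{1600}\,\mathbb E\chi(S)+Cn^{-20}$$
for large $C_1$. Comparing with Step 3, $\mathbb E\chi(S)\le Cn^{-20}/A\le n^{-18}$. □

## 5 Spacing between eigenvalues

Theorem 1 still allows a few eigenvalues to coincide. The main theorem shows that this is unlikely.

**Theorem 2** *Let $P$ be $(N,\kappa)$-regular at $k$. Then for all $n\ge2$ and $t\ge0$,*
$$\mathbb P(\mu_k-\mu_{k+1}\le t\lambda_k)\le C\,(t+\kappa)\sqrt{\frac Nn}\,\log^7n .$$

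**Proof**

If (2) fails, the right side exceeds 1 for large $C$, so assume (2). Call $T$ *good* if it is typical and satisfies the conclusion of Theorem 1. Take the width $a=1/\eta$ and put $\Lambda_*=\eta L^2$.

A good operator has at most $r=CL$ eigenvalues in any subinterval of $[n/2,2n]$ of length $a$. It also has $\Lambda(T)\le C\Lambda_*$ whenever the center $\omega$ is within $a$ of $\mu_k(T)$. Fix $0<g\le a$. We will bound the probability of
$$\mathcal A=\{S\text{ is good and }\mu_k-\mu_{k+1}\le g/(2r)\}.$$

*Step 1: the statistic.* Let $U$ be uniform on $[0,1]$ and independent of the data. To each $T$ attach as center the point $\omega(T)$ of the grid $a(\mathbb Z+U)$ that lies in $(\mu_k(T)-a,\mu_k(T)]$. Define two ramps,
$$q(x)=\min\{1,x_+/g\},\qquad\sigma(\mu)=\min\{1,(\mu-\omega)_+/a\}.$$

For good $T$, let $\nu=\nu(T)$ be the largest number with $\operatorname{tr}q(T-\nu)=k$. It lies in $[\mu_k(T)-g,\mu_k(T))$. The operator $q(T-\nu)$ is a smoothed projection on the first $k$ components, known as a Fantope projection (Vu et al., 2013). We localize it by setting
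$$Q(T)=q(T-\nu)-\sigma(T).$$
The ramps $q(\mu-\nu)$ and $\sigma(\mu)$ agree when $|\mu-\omega|\ge2a$, so their difference is at most $3aw(\mu)$ in absolute value.

Let $\Delta=S-S'=y\otimes y-y'\otimes y'$ and
$$H(T)=\langle y,w(T)y\rangle+\langle y',w(T)y'\rangle,\qquad\varphi(T)=\frac{\operatorname{tr}(Q(T)\Delta)}{a(\Lambda_*+H(T))}.$$
Set $\varphi(T)=0$ if $T$ is not good. Then $|\varphi|\le3$.

Given $U$, apply Lemma 3 to $Q(S)/a$ and $w(S)$, with $\chi$ the indicator that $S$ is good. For $F$ take $(V_1-V_1')/(\Lambda_*+|V_2|+|V_2'|)$ truncated to $[-3,3]$, which has Lipschitz constant at most $C/\Lambda_*$. Exchanging $X_n$ and $X_n'$ shows that $\mathbb E\varphi(S')=-\mathbb E\varphi(S)$. Therefore
$$\mathbb E[\varphi(S)-\varphi(S')]\le C\eta .\tag{11}$$

*Step 2: the center rarely moves.* Write $H=H(S)$ and $H'=H(S')$. By (3), (7) and Lemma 2,
$$\mathbb E[H;\ \mathcal G,\ S\text{ good}]=\mathbb E[H';\ \mathcal G,\ S'\text{ good}]\le C\Lambda_* .\tag{12}$$
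The same bound holds for the quantity $H_*$ defined like $H$ but with center $\mu_k$.

By Cauchy–Schwarz, $\pm\Delta\preceq H_*(aI+|S-\mu_k|)$. If $H_*\le1$, both functions $\mu\mapsto\mu\pm H_*(a+|\mu-\mu_k|)$ are nondecreasing, and the min-max principle gives $|\mu_k(S')-\mu_k|\le aH_*$. In all cases, then, $\omega(S)\ne\omega(S')$ has probability at most $H_*$ with respect to $U$. Thus the event
$$\mathcal E=\mathcal G\cap\{S,S'\text{ good}\}\cap\{\omega(S)=\omega(S')\}$$
satisfies $\mathbb P(\mathcal E^c)\le C\Lambda_*$.

*Step 3: the statistic is almost monotone.* Work on $\mathcal E$ and mark the quantities belonging to $S'$ by primes. Put
$$p_{jl}=\langle v_j,v_l'\rangle^2,\qquad d_{jl}=|\mu_j-\mu_l'|,\qquad w_j=w(\mu_j),\qquad w_l'=w(\mu_l').$$
Since $\langle v_j,\Delta v_l'\rangle=(\mu_j-\mu_l')\langle v_j,v_l'\rangle$,
$$\sum_{j,l}w_jw_l'd_{jl}^2p_{jl}=\|w(S)^{1/2}\Delta\,w(S')^{1/2}\|_{HS}^2\le HH' .\tag{13}$$
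The last inequality also holds with $\Delta_+=y\otimes y+y'\otimes y'$ in place of $\Delta$. Because $|w_j-w_l'|\le w_jw_l'd_{jl}$, Cauchy–Schwarz then gives
$$|H-H'|=\Big|\sum_{j,l}(w_j-w_l')\langle v_j,v_l'\rangle\langle v_j,\Delta_+v_l'\rangle\Big|\le HH' .\tag{14}$$

Let $x_j=\mu_j-\nu$ and $x_l'=\mu_l'-\nu'$, and define the nonnegative numbers
$$\alpha_{jl}=(q(x_j)-q(x_l'))(x_j-x_l'),\qquad b_{jl}=(\sigma(\mu_j)-\sigma(\mu_l'))(\mu_j-\mu_l').$$
Both smoothed projections have trace $k$, so $\sum_{j,l}(q(x_j)-q(x_l'))p_{jl}=0$. Consequently
$$\operatorname{tr}\big((Q(S)-Q(S'))\Delta\big)=\sum_{j,l}(\alpha_{jl}-b_{jl})p_{jl}.$$

There are three kinds of terms.

- If $\mu_j$ or $\mu_l'$ is within $2a$ of $\omega$, then $b_{jl}\le\min(d_{jl},d_{jl}^2/a)\le Caw_jw_l'd_{jl}^2$.
- If both are farther away and on the same side of $\omega$, then $\alpha_{jl}=b_{jl}=0$.
- If both are farther away and on opposite sides, then $|\alpha_{jl}-b_{jl}|=|\nu-\nu'|\le2a$, while $w_jw_l'd_{jl}^2\ge1$.

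On $\mathcal A$, the terms with $j\in\{k,k+1\}$ are of the first kind. By (13), the trace is thus at least $1_{\mathcal A}G-CaHH'$, where
$$G=\sum_{j\in\{k,k+1\}}\sum_l\alpha_{jl}p_{jl}.$$
By (14), replacing $H'$ by $H$ in the denominator of $\varphi(S')$ changes $\varphi(S')$ by at most $3H'$. Hence on $\mathcal E$
$$\varphi(S)-\varphi(S')\ge\frac{1_{\mathcal A}\,G}{a(\Lambda_*+H)}-CH' .\tag{15}$$

*Step 4: a small spacing makes $G$ large.* Work on $\mathcal A\cap\mathcal E$. The trace condition implies
$$\sum_{j\ge k}q(x_j)\ge1,\qquad\sum_{j\le k+1}(1-q(x_j))\ge1 .$$
At most $r$ of the $q(x_j)$ lie strictly between 0 and 1. Therefore $q(x_k)\ge1/r$ and $q(x_{k+1})\le1-1/r$. These two values differ by at most $1/(2r)$, so both lie in $[1/(2r),1-1/(2r)]$. For $j\in\{k,k+1\}$ this gives $0<x_j<g$ and
$$\alpha_{jl}\ge\frac1{2r}\min\Big\{\frac{(x_j-x_l')^2}g,\ |x_j-x_l'|\Big\}.$$

For $j,j'\in\{k,k+1\}$, consider
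$$\langle v_j,(\Delta-(\nu-\nu')I)v_{j'}\rangle=\sum_l(x_j-x_l')\langle v_j,v_l'\rangle\langle v_l',v_{j'}\rangle .$$
By Cauchy–Schwarz, the terms with $|x_l'|\le2g$ contribute at most $C\sqrt{rgG}$. For the other terms, $|x_j-x_l'|$ and $|x_{j'}-x_l'|$ exceed $g$ and are within a factor 2 of each other. Bounding the product of inner products by $(p_{jl}+p_{j'l})/2$ shows that these terms contribute at most $CrG$.

Now define
$$\zeta(x)=(\langle v_k,x\rangle+i\langle v_{k+1},x\rangle)^2,\qquad u=|\zeta(y)-\zeta(y')| .$$
In the basis $(v_j)$ we have $u=|\Delta_{kk}-\Delta_{k+1,k+1}+2i\Delta_{k,k+1}|$. This expression is unchanged when a multiple of $I$ is subtracted from $\Delta$. Thus $u\le C(\sqrt{rgG}+rG)$, which means
$$rG\ge cu^2/(g+u).$$

Insert this in (15) and use (11), (12) and $\mathbb P(\mathcal E^c)\le C\Lambda_*$. We obtain
$$\mathbb E\Big[\frac{1_{\mathcal A}\,u^2}{(g+u)\,a(\Lambda_*+H)}\Big]\le Cr\Lambda_* .\tag{16}$$
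The restriction to $\mathcal E$ has been removed here. This is allowed because $u\le2aH$ on $\mathcal A$, so the integrand is at most 2.

*Step 5: averaging over $y$ and $y'$.* Let $\mathcal A_1$ be the part of $\mathcal A\cap\mathcal G$ on which $|\zeta(y)|\le10$ and $\langle y,w(S)y\rangle\le C\Lambda_*$. By (3), Lemma 2 and Markov's inequality given $(S,U)$,
$$\mathbb P(\mathcal A_1)\ge\tfrac12\mathbb P(\mathcal A)-n^{-20}.$$

On $\mathcal A_1$, Lemma 1 gives $|\mathbb E'\zeta(y')|\le a/n+C\eta\le1/2$ and $\mathbb E'|\zeta(y')|\ge3/2$. Hence
$$\mathbb E'u\ge\max\{|\zeta(y)|-\tfrac12,\ \tfrac32-|\zeta(y)|\}\ge\tfrac12 .$$
Also $\mathbb E'|\zeta(y')|\le C$ and $\mathbb E'|\zeta(y')|^2\le C\kappa$. Together with (7) this gives
$$\mathbb E'[(g+u)(\Lambda_*+H)]\le C(g+\kappa)\Lambda_* .$$
By Cauchy–Schwarz, the left side of (16) is therefore at least $c\,\mathbb P(\mathcal A_1)/((g+\kappa)a\Lambda_*)$. We conclude that
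$$\mathbb P\Big(\mu_k-\mu_{k+1}\le\frac g{2r}\Big)\le Cr(g+\kappa)a\Lambda_*^2+Cn^{-12}\le C(g+\kappa)\eta L^5 .$$

For $0<t\le a/(2r)$, take $g=2rt$. For larger $t$ the claimed bound exceeds 1, and the case $t=0$ follows by letting $t\downarrow0$. □

## 6 Bounding the influence of observations

For a modified sample with scatter operator $\tilde S$, let $\delta(\tilde S)$ be the sine of the angle between the $k$th eigenvectors of $S$ and $\tilde S$. Set $\delta(\tilde S)=1$ if the $k$th eigenvalue of either operator is not simple.

**Definition 2** *Let $S_{(i)}$ be the scatter operator of the sample without $X_i$. The average influence is*
$$I_{\rm ave}=\frac1n\sum_i\delta(S_{(i)}).$$
*The maximal influence $I_{\max}(m,N')$ is the supremum of $\delta(\tilde S)$ over all samples obtained by at most $m$ operations, each of which deletes a point or inserts a point of leverage at most $N'$.*

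The operations may be chosen after seeing the data. Thus $I_{\max}$ also covers groups of points that mask each other.

**Theorem 3** *Let $P$ be $(N,\kappa)$-regular at $k$. For all $m\ge1$, $N'\ge N$ and $s>0$,*
$$\mathbb E\,I_{\max}(m,N')\le C\,mN'\sqrt{N/n}\,\log^8n ,$$
$$\mathbb P(I_{\rm ave}>s)\le C\,(s^{-1}+\kappa)\sqrt{N/n}\,\log^8n,\qquad\mathbb E\,I_{\rm ave}\le C\kappa\sqrt{N/n}\,\log^9n .$$

**Proof**

Again the bounds are trivial unless (2) holds. Let $\gamma=\min_{j\ne k}|\mu_j-\mu_k|$. Theorem 2 at $k$, and at $k-1$ if $k>1$, gives
$$\mathbb P(\gamma\le t)\le C(t+\kappa)\sqrt{N/n}\,L^7 .\tag{17}$$

We first derive a weighted perturbation bound, of the kind used by Wahl (2019). Suppose $\gamma>0$ and let $R=\gamma I+|S-\mu_k|$. We claim that
$$\tilde S-S=\sum_i\pm u_i\otimes u_i\quad\Longrightarrow\quad\delta(\tilde S)\le10h,\qquad h=\sum_i\langle u_i,R^{-1}u_i\rangle .\tag{18}$$

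We may assume $h\le1/10$. Since $\pm(\tilde S-S)\preceq hR$, the min-max principle gives $|\tilde\mu_j-\mu_j|\le h(\gamma+|\mu_j-\mu_k|)$ for all $j$. Thus $\tilde\mu_k$ is simple, and
$$|\tilde\mu_k-\mu_j|\ge0.45(\gamma+|\mu_j-\mu_k|)\qquad\text{for }j\ne k .$$
Let $f$ be the component of $\tilde v_k$ orthogonal to $v_k$. Multiplying $(\tilde\mu_k-S)\tilde v_k=(\tilde S-S)\tilde v_k$ by $R^{-1/2}$ yields
$$0.45\|R^{1/2}f\|\le h\|R^{1/2}\tilde v_k\|\le h(\sqrt\gamma+\|R^{1/2}f\|).$$
As $R\succeq\gamma I$, we get $\|f\|\le3h$, which proves (18).

Each deletion or insertion changes the scatter operator by $\pm u\otimes u$ with $\langle u,B^{-1}u\rangle\le4N'$. If $S$ is typical, then $\gamma\le1.02n$ and $\gamma B\preceq3R$. Hence $I_{\max}(m,N')\le CmN'/\gamma$. By (17), the probability that $I_{\max}>s$ is at most $C(mN'/s+\kappa)\sqrt{N/n}\,L^7$. Integrating over $1/n\le s\le1$ and using $\kappa\le N'$ gives the first bound.

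Next, $S-S_{(i)}=y_i\otimes y_i$, where $\sum_iy_i\otimes y_i=nS/(n-1)$. Suppose that $S$ is good. At most $CL$ eigenvalues lie within $1/\eta$ of $\mu_k$. At the others, $R^{-1}$ is bounded by $2w$, where $w$ has center $\mu_k$ and width $1/\eta$. By (18) and Lemma 2,
$$I_{\rm ave}\le\frac{10\operatorname{tr}(R^{-1}S)}{n-1}\le C\Big(\frac L\gamma+\eta L^2\Big).$$
The tail bound is trivial for $s\le C\eta L^2$ and follows from (17) otherwise. Integrating it gives the last bound. □

The proof also covers the plug-in diagnostic. At the empirical distribution, the influence function (1) of $X_i$ has norm at most $\sqrt2\,n\langle y_i,R^{-1}y_i\rangle$. The tail bound for $I_{\rm ave}$ therefore holds as well for the average of these norms divided by $n$.

## 7 Examples

### 7.1 Spherical distribution

A spherical distribution is the standard case in which the influence function is infinite. It attains the spacing scale of Theorem 2 and the average influence of Theorem 3, up to logarithms.

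**Proposition 1** *Take the linear kernel and the uniform distribution on the sphere of radius $\sqrt d$ in $\mathbb R^d$, where $2\le d\le cn$. At each $k\le d$ we have $\lambda_k=1$, and the distribution is $(d/2,1)$-regular. For some $k<d$,*
$$\mathbb E(\mu_k-\mu_{k+1})\le C\sqrt{n/d},\qquad\mathbb E\,I_{\rm ave}\ge c\sqrt{d/n}.$$

**Proof**

On $\mathbb R^d$ we have $B=2I$ and $\mathbb E\langle f,X\rangle^4\le3\|f\|^4$, which gives regularity. The sub-Gaussian covariance bound $\mathbb E\|S-nI_d\|\le C\sqrt{nd}$ (Vershynin, 2018, Section 4.7) shows that the $d-1$ spacings have expected sum at most $C\sqrt{nd}$. Choose $k$ with the smallest expected spacing.

Let $v^0$ be the $k$th eigenvector of $S_0$. By interlacing, its eigenvalue $\mu^0$ lies in $[\mu_{k+1},\mu_k]$. From $(\mu_{k+1}-\mu^0)\langle v_{k+1},v^0\rangle=\langle v_{k+1},y\rangle\langle y,v^0\rangle$ we obtain
$$(\mu_k-\mu_{k+1})\,\delta(S_0)\ge|\langle v_{k+1},X_n-\bar X\rangle|\,|\langle v^0,X_n-\bar X_0\rangle| .$$

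For a small absolute $c'$, every slab $\{x:|\langle v,x\rangle-b|\le c'\}$ with $\|v\|=1$ has probability at most $1/10$. By independence, the second factor on the right is at most $c'$ with probability at most $1/10$.

Slabs have VC dimension $O(d)$, so the expected largest difference between their empirical and true probabilities is at most $C\sqrt{d/n}\le1/10$ (Vershynin, 2018, Section 8.3). By symmetry of the sample, the first factor is thus at most $c'$ with probability at most $1/5$.

Finally, the spacing exceeds ten times its mean with probability at most $1/10$. Hence $\mathbb E I_{\rm ave}=\mathbb E\delta(S_0)\ge c\sqrt{d/n}$. □

In particular, the average influence need not tend to zero when $N$ is proportional to $n$.

### 7.2 Discrete distribution

The next example shows that the term $\kappa$ in Theorem 2 is needed and that the rate $\sqrt{N^3/n}$ for the maximal influence is attained.

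**Proposition 2** *Let $p=10^{-4}$ and $2\le d\le cn^{1/3}$. Let $X\in\mathbb R^d$ equal $0$ with probability $1-p$ and each signed coordinate vector $\pm e_j$ with probability $p/(2d)$. For the linear kernel this distribution is $(N,N)$-regular at each $k\le d$, with $N=d/(2p)$. For some $k<d$,*
$$\mathbb P\big(\mu_k-\mu_{k+1}\le32\lambda_k\ \text{ and }\ I_{\max}(1,N)\ge1/2\big)\ge c\sqrt{N^3/n}.$$

**Proof**

Here $\lambda_k=p/d$, which gives the leverage bound. Let $n_j$ count the observations equal to $\pm e_j$. Then $S=D-b\otimes b$ with $D=\operatorname{diag}(n_j)$ and $b=\sqrt n\bar X$.

Put $\bar m=pn/d$, and call an integer $h$ *tied* if $|h-\bar m|\le\sqrt{\bar m}$ and at least two counts equal $h$. For $h$ in this range, Stirling's formula shows that two specified counts equal $h$ with probability at least $c/\bar m$, and three with probability at most $C\bar m^{-3/2}$. Since $d/\sqrt{\bar m}$ is small, $h$ is tied with probability at least $cd^2/\bar m$. The expected number of tied values is therefore at least $cd^2/\sqrt{\bar m}$. This remains true on the event $\sum n_j\le2pn$, whose complement has probability at most $e^{-cn}$.

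Condition on such counts. Let $n_i=n_j=h$ be tied, and let $k-1$ be the number of counts above $h$. The signs are still independent, so $\mathbb E\|b\|^2\le2p$ and $\mathbb E(b_i^2+b_j^2)\le4\lambda_k$. With conditional probability at least $1/2$,
$$\|b\|^2\le8p\qquad\text{and}\qquad b_i^2+b_j^2\le16\lambda_k .$$

In that case $\mu_k\le h$. Restricting $S$ to the span of $e_i$, $e_j$ and the coordinates with counts above $h$ gives $\mu_{k+1}\ge h-2(b_i^2+b_j^2)$. So the spacing is at most $32\lambda_k$.

We may assume $|\langle v_k,e_i\rangle|\le1/\sqrt2$, exchanging $i$ and $j$ if necessary. Insert the point $e_i$. Then $S$ and $\tilde S$ are within $1/100$ of $D$ and $D+e_i\otimes e_i$, which have integer eigenvalues. Thus $v_k$ is within $1/99$ of the span of the coordinates with count $h$. Likewise $\tilde v_k$ is within $1/99$ of the span of $e_i$ and the coordinates with count $h+1$. It follows that $|\langle v_k,\tilde v_k\rangle|\le3/4$, so $\delta(\tilde S)\ge1/2$.

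Distinct tied values give distinct indices $k<d$. Averaging over $k$ gives one index for which the probability is at least $cd/\sqrt{\bar m}\ge c\sqrt{N^3/n}$. □

Up to logarithms, $N=n^{1/3}$ is therefore the threshold below which one point of leverage at most $N$ has a vanishing effect on a given component, uniformly over all distributions with leverage bound $N$.

### 7.3 Bounded kernels

For the RBF kernel, or any kernel with $K(x,x)\le1$, every point of $\mathcal X$ has leverage at most $4/\lambda_k$. For every distribution with $\lambda_k>0$, Theorem 2 gives
$$\mathbb P(\mu_k-\mu_{k+1}\le s)\le C(s+1)\lambda_k^{-3/2}n^{-1/2}\log^7n .$$
By Theorem 3, the worst effect of $m$ arbitrary insertions or deletions has expectation at most $Cm\lambda_k^{-3/2}n^{-1/2}\log^8n$. This is a finite sample counterpart of Theorem 2 of Debruyne et al. (2008) in which no spacing appears.

### 7.4 Polynomial kernels

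Unbounded kernels with light tails can be handled by truncation.

**Proposition 3** *Let $P$ be log-concave on $\mathbb R^d$, let $K$ be a polynomial kernel of degree $p\ge1$, and suppose $\lambda_k>0$. Put $N_0=\sum_j\lambda_j/(\lambda_j+\lambda_k)$. With $C_p$ depending only on $p$, for all $t\ge0$,*
$$\mathbb P(\mu_k-\mu_{k+1}\le t\lambda_k)\le C_p(t+1)\sqrt{N_0/n}\,\log^{7+p}n,\qquad\mathbb E\,I_{\rm ave}\le C_p\sqrt{N_0/n}\,\log^{9+p}n .$$

**Proof**

Each $\langle f,Z(\cdot)\rangle$ is a polynomial of degree at most $p$. Under a log-concave distribution, such a polynomial $g$ satisfies $\|g\|_q\le(Cq)^p\|g\|_2$ for $q\ge2$ (Carbery and Wright, 2001). By Minkowski's inequality the leverage has $q$-norm at most $(Cq)^{2p}N_0$. Taking $q=10L$ shows that it exceeds $C_pN_0L^{2p}$ with probability at most $n^{-10}$.

Condition $P$ on the complementary event. For $n$ large in terms of $p$, the fourth moment bound shows that the new covariance lies between $\Sigma/2$ and $2\Sigma$. The conditioned distribution is therefore $(C_pN_0L^{2p},C_p)$-regular at $k$. Samples from the two distributions can be coupled to agree except with probability $n^{-9}$. Theorems 2 and 3 now apply, and the remaining values of $n$ are absorbed in $C_p$. □

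## 8 Conclusion

Under a leverage bound $N$, and with $\kappa^2N$ smaller than $n$ by a power of $\log n$, the $k$th eigenvalue of a kernel matrix is with high probability separated from its neighbours by about $\lambda_k\sqrt{n/N}$ or more. This holds whatever the population spacing is. Up to logarithms, no such distribution has a smaller typical spacing than the least favourable component of a spherical one. The resulting influence bounds depend on leverage and fourth moments only. They describe the stability of the sample component, which need not estimate any particular eigenfunction when the population eigenvalue is multiple.

The logarithmic factors have not been optimized, and the lower bounds concern the least favourable $k$ rather than every $k$. The case where $N$ is proportional to $n$ is not covered. It also remains open whether the factor $\kappa$ in the expected average influence can be removed once a rule for breaking ties is fixed.

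## References

M. Aizenman, R. Peled, J. Schenker, M. Shamis, and S. Sodin. Matrix regularizing effects of Gaussian perturbations. *Communications in Contemporary Mathematics*, 19:1750028, 2017.

F. Bach. Sharp analysis of low-rank kernel matrix approximations. In *Conference on Learning Theory*, 2013.

O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

A. Caponnetto and A. Rakhlin. Stability properties of empirical risk minimization over Donsker classes. *Journal of Machine Learning Research*, 7:2565–2583, 2006.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8:233–248, 2001.

S. Chatterjee. Stein's method for concentration inequalities. *Probability Theory and Related Fields*, 138:305–321, 2007.

N.J. Christoffersen, K. Luh, S. O'Rourke, and C. Shearer. Gaps between singular values of sample covariance matrices. arXiv:2502.15002, 2025.

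F. Critchley. Influence in principal components analysis. *Biometrika*, 72:627–636, 1985.

J. Dauxois, A. Pousse, and Y. Romain. Asymptotic theory for the principal component analysis of a vector random function: some applications to statistical inference. *Journal of Multivariate Analysis*, 12:136–154, 1982.

M. Debruyne, M. Hubert, and J. Van Horebeek. Detecting influential observations in Kernel PCA. Technical report TR-07-11, Section of Statistics, Katholieke Universiteit Leuven, 2008.

Z. Fan, R. Ma, E. Paquette, and Z. Wang. Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960, 2026.

R. Ma and T. Misiakiewicz. The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440, 2026.

A. Maurer. A vector-contraction inequality for Rademacher complexities. In *Algorithmic Learning Theory*, pages 3–17, 2016.

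S. Mukherjee, P. Niyogi, T. Poggio, and R. Rifkin. Learning theory: stability is sufficient for generalization and necessary and sufficient for consistency of empirical risk minimization. *Advances in Computational Mathematics*, 25:161–193, 2006.

H. Nguyen, T. Tao, and V. Vu. Random matrices: tail bounds for gaps between eigenvalues. *Probability Theory and Related Fields*, 167:777–816, 2017.

B. Schölkopf, A. Smola, and K.-R. Müller. Nonlinear component analysis as a kernel eigenvalue problem. *Neural Computation*, 10:1299–1319, 1998.

J.A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8:1–230, 2015.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

V.Q. Vu, J. Cho, J. Lei, and K. Rohe. Fantope projection and selection: a near-optimal convex relaxation of sparse PCA. In *Advances in Neural Information Processing Systems 26*, 2013.

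M. Wahl. On the perturbation series for eigenvalues and eigenprojections. arXiv:1910.08460, 2019.

H. Wang. Resampling sensitivity of high-dimensional PCA. arXiv:2212.14531, 2023.

F. Wegner. Bounds on the density of states in disordered systems. *Zeitschrift für Physik B*, 44:9–15, 1981.
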